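# Computational Limits of the Product-Form Reformulation of 1-Norm Ranking SVM

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Suehiro, Hatano and Takimoto shrink the soft margin 1-norm Ranking SVM by restricting its dual variables to a product form. The resulting problem is non-convex in one scalar, which they tune by iterative linearization. We prove lower bounds for this tuning. Fix any soft margin parameter $\nu\in(0,1)$ with a rational square root, and consider rational samples in $[-1,1]^N$, where $N$ is part of the input. We show that the decision version of the reformulated problem is NP-complete. Our main result is that predicting the output of the iterative method, run in exact arithmetic from the recommended initial guess, is PSPACE-hard. This holds even when the output is promised either to have empirical AUC at least $1-\nu$ or to misrank every pair. The method can also need $2^{\Omega(m)}$ iterations on $m$ instances to come within a constant of its final value. With a stopping tolerance $\varepsilon$, its worst-case number of iterations is $\Theta(\varepsilon^{-1/2})$.

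**key words:** *bipartite ranking, Ranking SVMs, iterative linearization, PSPACE-hardness*

## 1. Introduction

In bipartite ranking, a learner receives $p$ positive and $n$ negative instances and looks for a function that scores the positives above the negatives. The soft margin 1-norm Ranking SVM does this by a linear program (LP) with one dual variable $d_{ij}$ for each of the $pn$ pairs. Suehiro, Hatano and Takimoto [17] impose the form $d_{ij}=d_i^+d_j^-$, which leaves only $p+n$ such variables.

Their problem, $\mathrm{OPT}_{\mathrm{soft}}$, contains a new scalar $\nu^+$ that divides the soft margin parameter $\nu$ between the two classes. It is an LP for each fixed $\nu^+$, but it is not convex in $\nu^+$. They suggest that the global optimum is hard to find, and propose a heuristic: start at $\nu^+=\sqrt\nu$, linearize the non-convex constraint, solve the resulting LP, and repeat. They give neither a hardness proof nor a bound on the number of iterations.

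In this paper we ask whether the problem can be solved exactly in polynomial time, and whether the heuristic can be given a polynomial time guarantee. We fix $\nu\in(0,1)$ with $\sqrt\nu$ rational, and let the dimension grow with the input.

First, we show that the decision version of $\mathrm{OPT}_{\mathrm{soft}}$ is NP-complete, and that a sample of $m$ instances can have $2^{\Omega(m)}$ separate local minima.

Our main result concerns the heuristic in exact arithmetic. Each of its LPs depends on the previous one through a single number. Nevertheless, it can simulate any polynomial-space computation, and the outcome decides whether its ranking function has empirical AUC at least $1-\nu$ or misranks every pair. Thus, unless $\mathrm{NP}=\mathrm{PSPACE}$, predicting the heuristic is harder than deciding the problem for which it was designed. The construction also gives an unconditional exponential lower bound on the number of iterations.

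These runs make exponentially small improvements, and we show that all exponentially long runs must do so. If the method stops at the first improvement below $\varepsilon$, it takes $\Theta(\varepsilon^{-1/2})$ iterations in the worst case. A grid search with the same order of LPs already comes within $\varepsilon$ of the global optimum.

Several earlier results are close to ours. One non-convex direction suffices for NP-hardness in quadratic programming [14] and in linear multiplicative programming [13]. Sugishita and Carvalho [18] prove NP-completeness for bilevel LPs with one upper-level variable, and find local optima in polynomial time. Our NP-hardness proof belongs to this line of work. Gärtner, Jaggi and Maria [6] embed a deformed cube in an SVM to obtain a regularization path with exponentially many bends. Many bends do not by themselves force many iterations here, because one LP can pass any number of them.

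The heuristic is an inner approximation method in the sense of Marks and Wright [12]. For the related difference-of-convex algorithm, rates of convergence to stationarity are known [1], [7], but they do not address which solution is reached. Predicting the solution or the path is PSPACE-hard for certain simplex rules [2], [5] and for the $k$-means method [15], whose states are high-dimensional. We borrow from these works the idea of iterating a circuit. Hardness results for gradient descent are known in two dimensions, with the objective given by an arithmetic circuit [4]. In our setting the state is one-dimensional, and the computation must be encoded in the convex value function of an SVM. We know of no earlier hardness result for this method.

Section 2 recalls the problem and the method. Sections 3 and 4 encode circuits in polytopes and polytopes in samples. Section 5 proves NP-completeness, and Sect. 6 proves the main theorem. Section 7 treats stopping tolerances, and Sect. 8 concludes. The Appendix gives hardness results for the 2-norm version.

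## 2. Preliminaries

Throughout, $\nu\in(0,1)$ is fixed and $\kappa=1/\sqrt\nu$ is rational. Hidden constants may depend on $\nu$. A sample $S$ consists of rational vectors $\boldsymbol x_1^+,\dots,\boldsymbol x_p^+,\boldsymbol x_1^-,\dots,\boldsymbol x_n^-\in[-1,1]^N$, written in binary, and $m=p+n$. We write $\mathcal P_N$ for the probability simplex and $[W]$ for $\{0,\dots,W-1\}$.

Let $\mathrm{AUC}_{S,\rho}(\boldsymbol w)$ be the fraction of pairs with $\boldsymbol w\cdot(\boldsymbol x_i^+-\boldsymbol x_j^-)/2\ge\rho$. A pair is *misranked* if this quantity is negative. For $\boldsymbol d=(\boldsymbol d^+,\boldsymbol d^-)\in\mathcal P_p\times\mathcal P_n$, put
$$\boldsymbol x(\boldsymbol d)=\frac12\Big(\sum_i d_i^+\boldsymbol x_i^+-\sum_j d_j^-\boldsymbol x_j^-\Big).$$
The following two problems are from [17].

**OP 1:** $\mathrm{OPT}_{\mathrm{soft}}$
$$\hat\gamma=\min_{\gamma,\boldsymbol d,\nu^+}\gamma\quad\text{sub.to}\quad \boldsymbol x(\boldsymbol d)\le\gamma\mathbf 1,\quad d_i^+\le\frac1{\nu^+p},\quad d_j^-\le\frac{\nu^+}{\nu n}.$$

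**OP 2:** $\mathrm{LP}_{\mathrm{soft}}$. This is OP 1 with the bound on $d_i^+$ replaced by its tangent at a given point $\nu_c^+$:
$$d_i^+\le \frac{2}{\nu_c^+p}-\frac{\nu^+}{(\nu_c^+)^2p}.$$

Both can be expressed through one function of two variables:
$$G(t,y)=\min\Big\{\max_l x_l(\boldsymbol d)\ :\ d_i^+\le\frac{\kappa y}{p},\ d_j^-\le\frac{\kappa t}{n}\Big\}.\tag{1}$$
For $t,y\ge1/\kappa$, it is piecewise linear, convex and non-increasing in each variable, and $|G|\le1$. Elsewhere it is $+\infty$. By LP duality,
$$G(t,y)=\max_{\boldsymbol w\in\mathcal P_N}\Phi(\boldsymbol w),\qquad \Phi(\boldsymbol w)=\min_{\boldsymbol d}\boldsymbol w\cdot\boldsymbol x(\boldsymbol d),$$
with $\boldsymbol d$ constrained as in (1). The maximizers are the *optimal weight vectors* at $(t,y)$.

Put $t=\kappa\nu^+$ and $c=\kappa\nu_c^+$. Then OP 1 minimizes $G(t,1/t)$ over $t\in[1/\kappa,\kappa]$, and OP 2 has the value
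$$V(c)=\min_t G(t,\ell_c(t)),\qquad \ell_c(t)=\frac2c-\frac t{c^2}.$$
For $t>0$ we have $\ell_c(t)\le1/t$, with equality only at $t=c$. So all feasible points of both problems lie in
$$D=\{(t,y): t,y\ge1/\kappa,\ ty\le1\}\subseteq[1/\kappa,\kappa]^2.$$

In this notation, the iterative linearization-minimization method of [17] is as follows.

1. Let $t_0=1$, that is, $\nu^+=\sqrt\nu$.
2. For $k=0,1,\dots$, let $t_{k+1}$ minimize $G(t,\ell_{t_k}(t))$. Leave the loop if $k\ge1$ and $V(t_k)\ge V(t_{k-1})$.
3. For the last $t$ computed, output $G(t,1/t)$ and an optimal weight vector $\hat{\boldsymbol w}$ at $(t,1/t)$.

Arithmetic is exact, and our results hold however ties are broken.

A polytope is always given as a linear image of a bounded set defined by rational linear constraints. Its *size* is the number of variables and constraints. We use Hoffman's error bound in the following form.

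**Theorem 1** (see [16, Theorem 10.5]). *Let $A$ be a rational matrix such that $Z=\{\boldsymbol w\in\mathcal P_N:A\boldsymbol w=\boldsymbol0\}$ is nonempty. One can compute in polynomial time an integer $C_A\ge1$ such that every $\boldsymbol w\in\mathcal P_N$ is within 1-norm distance $C_A\|A\boldsymbol w\|_1$ of $Z$.*

## 3. Polytopes That Evaluate Circuits

We first attach the values of a circuit to the points $(s,s^2)$ of a parabola. The ingredients are a Klee–Minty cube [10], used as a sequence of reflections as in [3], [8], and the usual linear constraints for Boolean gates (see [19]).

**Lemma 2.** *Let $W=2^B$, and let a Boolean circuit compute a map $\boldsymbol f$ from $[W]$ to vectors of non-negative integers. One can construct in polynomial time an integer $C\ge1$ and a polytope $P$ containing all points $(s,s^2,\boldsymbol f(s))$, such that for all $(u,q,\boldsymbol\phi)\in P$ and $s\in[W]$,*
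$$|u-s|\le\Delta_s,\qquad \|\boldsymbol\phi-\boldsymbol f(s)\|_\infty\le C\Delta_s,\qquad\text{where }\Delta_s=q-2su+s^2 .$$
*Omitting the circuit gives a polygon $P_W\subseteq[0,W-1]\times[0,W^2]$ of size $O(B)$.*

*Proof.* Let $M_i=2^i-1$ and $u_0=0$. Take variables $u_1,\dots,u_B$ subject to
$$\sigma_i^0:=u_i-u_{i-1}\ge0,\qquad \sigma_i^1:=M_i-u_i-u_{i-1}\ge0,$$
and let $u=u_B$ and $q=\sum_iM_i\sigma_i^0$. This defines $P_W$. It satisfies $0\le u\le M_B$ and $0\le q\le M_Bu$.

Fix $s\in[W]$. Let $r_B=s$ and $r_{i-1}=\min(r_i,M_i-r_i)$, so that $r_0=0$. Let $e_i=0$ if $r_{i-1}=r_i$, and $e_i=1$ otherwise. Substitution in each of the two cases gives
$$M_i\sigma_i^0-2(r_iu_i-r_{i-1}u_{i-1})+r_i^2-r_{i-1}^2=|M_i-2r_i|\,\sigma_i^{e_i},$$
$$|u_i-r_i|=|u_{i-1}-r_{i-1}+\sigma_i^{e_i}|.$$
Sum the first identity over $i$. Since $M_i$ is odd,
$$\Delta_s=\sum_i|M_i-2r_i|\,\sigma_i^{e_i}\ge\sum_i\sigma_i^{e_i}\ge|u-s|.$$
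The choice $u_i=r_i$ has $\sigma_i^{e_i}=0$ and $\sigma_i^{1-e_i}\ge1$, and it gives $(u,q)=(s,s^2)$.

Add variables $o_i\in[0,1]$ with $o_i\le\sigma_i^0$ and $1-o_i\le\sigma_i^1$. Then $|o_i-e_i|\le\Delta_s$ always holds, and $o_i=e_i$ is feasible at the choice above.

The bits $e_i$ determine $s$ in polynomial time, so a polynomial-size NAND circuit computes $\boldsymbol f(s)$ from them. Feed the variables $o_i$ into this circuit. For a gate with inputs $o',o''$ and output $o$, require
$$\max(1-o',1-o'')\le o\le\min(1,2-o'-o'').$$
The correct Boolean values satisfy these constraints. In any feasible solution, the error at a gate is at most the sum of the errors at its inputs. With $\Gamma$ gates, every error is therefore at most $2^\Gamma\Delta_s$. Define $\boldsymbol\phi$ by reading the output variables as binary digits. If there are $\Gamma'$ outputs, $C=2^{\Gamma+\Gamma'}$ suffices. □

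Next we add a clock $k$, by multiplying constraints as in lift-and-project methods [11]. Treat $k,s,\phi$ as indeterminates, and let $U=\{1,s,s^2,s^3,\phi\}$. A vector $\boldsymbol z$ indexed by the monomials $k^i\chi$, with $0\le i\le2$ and $\chi\in U$, defines a linear functional $\langle\cdot\rangle$ on their span. We always require $\langle1\rangle=1$. Given $F:[W]\to[W]$, we write $\chi(s_0)$ for the value of $\chi$ at $s=s_0$, $\phi=F(s_0)$.

**Lemma 3.** *Let $T$ and $W$ be powers of two, given in binary, and let a circuit compute $F:[W]\to[W]$. One can construct in polynomial time a polytope $Q$ and an integer $C\ge\max(T,W)$ such that the following hold for all $k_0\in[T]$ and $s_0\in[W]$.*

*(a) $Q$ contains the evaluation at $(k,s,\phi)=(k_0,s_0,F(s_0))$.*

*(b) Every point of $Q$ has its coordinates in $[0,C]$ and has $\langle k\rangle\le T-1$. For $\chi\in U$ and $i=1,2$, it satisfies*
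$$|\langle\chi\rangle-\chi(s_0)|\le C\langle(s-s_0)^2\rangle,\qquad |\langle(k-k_0)^i\chi\rangle|\le C\langle(k-k_0)^2\rangle.\tag{2}$$

*For fixed $W$ and $F$, the size of $Q$ is $O(\log T)$.*

*Proof.* Apply Lemma 2 to $\boldsymbol f(s)=(s^3,F(s))$, and increase its constant so that $C\ge W^3$. Require $(\langle s\rangle,\langle s^2\rangle,\langle s^3\rangle,\langle\phi\rangle)\in P$. This gives the first inequality of (2).

For each $\chi\in U$ and both $\psi=\chi$ and $\psi=C-\chi$, require
$$(\langle\psi\rangle,\langle k\psi\rangle,\langle k^2\psi\rangle)\in\{\omega(1,u,q):\omega\ge0,\ (u,q)\in P_T\}.$$
This cone is described by homogenizing the constraints of $P_T$. The evaluations are feasible, since $0\le\chi(s_0)\le C$. Lemma 2 gives $|\langle(k-k_0)\psi\rangle|\le\langle(k-k_0)^2\psi\rangle$ for both choices of $\psi$. Hence
$$|\langle(k-k_0)\chi\rangle|\le\langle(k-k_0)^2\chi\rangle\le C\langle(k-k_0)^2\rangle.$$
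The cone constraints also give $\langle k\rangle\le T-1$ and put every coordinate in $[0,CT^2]$. We return $Q$ with the constant $CT^2$. □

## 4. Samples with a Prescribed Value Function

We now turn a polytope into a sample. Fix the constants
$$p=\Big\lceil\frac{4\kappa^3}{\kappa-1}\Big\rceil,\qquad \mu=\frac{\kappa}{20p}.$$
They satisfy
$$\kappa^2/p\le1/4,\qquad\kappa(1-4/p)\ge1.\tag{3}$$

**Lemma 4.** *Given a nonempty polytope $Q$ of size $\Sigma$ and an integer $I$ in unary, one can compute in polynomial time a rational $\delta>0$ with the following property. Let*
$$g(t,y)=\max_{1\le i\le I}\ \max_{\boldsymbol z\in Q}\ \{a_i(\boldsymbol z)-b_i^-(\boldsymbol z)\,t-b_i^+(\boldsymbol z)\,y\}.$$
*Suppose that $a_i,b_i^\pm$ are rational affine functions whose non-constant coefficients have absolute value at most $\delta$, and that $|a_i|\le4$ and $0\le b_i^\pm\le4$ on $Q$. Then one can construct in polynomial time a sample with $m,N=O(I\Sigma)$ and $G\ge\mu g$ on $D$. Moreover, at each $(t,y)\in D$ with $t\ge1$:*

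*(a) $G=\mu g$.*

*(b) If $g>0$, every optimal weight vector has $\mathrm{AUC}_{S,\mu g}\ge1-\nu$.*

*(c) If the outer maximum is attained only at an index $i$ for which $b_i^\pm\equiv0$ and $a_i$ is a negative constant, every optimal weight vector misranks all pairs.*

*Proof.* By shifting variables, adding slacks and scaling, write
$$Q=\{\Pi\boldsymbol w:\boldsymbol w\in\mathcal P_{N_0},\ A\boldsymbol w=\boldsymbol0\},$$
where $A$ has $O(\Sigma)$ rows and columns, with entries in $[-1,1]$. Let $N=IN_0$. Let $\bar A$ be block diagonal with $I$ copies of $A$, padded with zero rows so that it has $R\ge N$ rows, where $R=O(I\Sigma)$. Put $n=pR$.

Let $\boldsymbol a\in\mathbb R^N$ have the entry $a_i(\Pi\boldsymbol e_l)$ at position $l$ of block $i$, where $\boldsymbol e_l$ is a unit vector. Define $\boldsymbol b^\pm$ in the same way. Choose $\delta$ so small that, in each of these vectors, entries of the same block differ by at most $\theta=1/(4nC_A)$. Some convex combination of the entries of each block lies in $[-4,4]$, so all entries lie in $[-5,5]$.

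The sample consists of the following instances, all in $[-1,1]^N$.

- Positives: $p-1$ copies of $2\mu\boldsymbol a$, and one *special* instance $2\mu\boldsymbol a-\boldsymbol b^+/10$.
- Negatives: $R$ *special* copies of $\boldsymbol b^-/10$, the $2R$ rows of $\bar A$ and $-\bar A$, and $n-3R$ *fillers* equal to $\boldsymbol0$.

Put $\boldsymbol h=\boldsymbol a-t\boldsymbol b^--y\boldsymbol b^+$. Suppose first that $\boldsymbol w\in\mathcal P_N$ satisfies $\bar A\boldsymbol w=\boldsymbol0$. Each nonzero block, after normalization, represents a point of $Q$. So $\boldsymbol b^\pm\cdot\boldsymbol w\ge0$, and all non-special negatives have score zero. A minimizing $\boldsymbol d$ gives the special instances their largest allowed weights and spreads the rest evenly. Thus $\Phi(\boldsymbol w)=\mu\,\boldsymbol h\cdot\boldsymbol w$. The maximum over such $\boldsymbol w$ is $\mu g$, which proves $G\ge\mu g$.

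Now let $t\ge1$, and let $\boldsymbol w\in\mathcal P_N$ be arbitrary. Keep the same $\boldsymbol d^+$ and the same weights on the special negatives. From each pair of opposite rows, give weight $1/n$ to one with a non-negative score. By (3), the remaining weight is non-negative and fits on the fillers. Therefore
$$\Phi(\boldsymbol w)\le\mu\,\boldsymbol h\cdot\boldsymbol w-\|\bar A\boldsymbol w\|_1/(2n).$$
Apply Theorem 1 to each normalized block. This gives $\boldsymbol w'\in\mathcal P_N$ with the same block sums, with $\bar A\boldsymbol w'=\boldsymbol0$, and with $\|\boldsymbol w-\boldsymbol w'\|_1\le C_A\|\bar A\boldsymbol w\|_1$. Since the block sums agree,
$$\mu|\boldsymbol h\cdot(\boldsymbol w-\boldsymbol w')|\le\mu(1+2\kappa)\theta\,\|\boldsymbol w-\boldsymbol w'\|_1\le\|\bar A\boldsymbol w\|_1/(4n).$$
Hence $\Phi(\boldsymbol w)\le\Phi(\boldsymbol w')-\|\bar A\boldsymbol w\|_1/(4n)$. So every optimal $\boldsymbol w$ satisfies $\bar A\boldsymbol w=\boldsymbol0$, and (a) follows.

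In (b), every pair of non-special instances has margin $\mu\,\boldsymbol a\cdot\boldsymbol w\ge\mu g$. These pairs form a fraction $(1-1/p)^2\ge1-\nu$. In (c), an optimal $\boldsymbol w$ is supported on block $i$. All positives then have a negative score, and all negatives have score zero. □

Repeating each positive $R$ times changes neither $G$ nor the optimal weight vectors. So the classes can also be made equal in size.

We apply Lemma 4 in magnified coordinates around $(1,1)$. For a small $\eta>0$, let
$$X=(t-1)/\eta,\qquad Y=(t+y-2)/\eta^2.$$
The hyperbola $y=1/t$ and its tangent at $c=1+\eta\xi$ become, respectively,
$$Y=\frac{X^2}{1+\eta X},\qquad Y=\frac{(2\xi+\eta\xi^2)X-\xi^2}{(1+\eta\xi)^2}.\tag{4}$$
Affine functions are converted back by
$$\eta^2(\alpha_0+\alpha_1X-\lambda Y)=\lambda(2-t-y)+\eta\alpha_1(t-1)+\eta^2\alpha_0.\tag{5}$$

## 5. Hardness of the Reformulated Problem

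**Theorem 5.** *Given a sample and a rational $\gamma$, it is NP-complete to decide whether $\hat\gamma\le\gamma$. Moreover, for each $B$ there is a sample with $m,N=O(B)$ for which $G(t,1/t)$ has $2^B$ local minimizers, separated by points of higher value.*

*Proof.* Consider the polytope of all $(\boldsymbol d,t,y)$ with $t,y\in[1/\kappa,\kappa]$ that satisfy $\boldsymbol x(\boldsymbol d)\le\gamma\mathbf1$ and the constraints of (1). We have $\hat\gamma\le\gamma$ exactly when it contains a point with $ty\le1$. Since $\ln t+\ln y$ is concave, this point can be taken to be a vertex. So the problem is in NP.

For hardness, we reduce from satisfiability of a circuit $f:[W]\to\{0,1\}$. Take $P$ and $C$ from Lemma 2, put $\theta=1/(2C)$, and define
$$H(X,Y)=\max_{(u,q,\phi)\in P,\ \pm}\Big\{2uX-q-Y\pm\frac{X-u}2-\theta\phi\Big\},$$
$$g=\max\{\eta^2H,\ t_--t,\ 1/t_+-y\},$$
where $t_-=1-\eta/2$ and $t_+=1+\eta(W-1/2)$. By (5), Lemma 4 applies with $I=4$ for a sufficiently small $\eta$ of polynomial bit length. We also require $\eta\le\theta/(8W^3)$. Then $|Y-X^2|\le\theta/4$ on the hyperbola for $t\in[t_-,t_+]$.

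Suppose that $f\equiv0$. For $t\notin[t_-,t_+]$ we have $g(t,1/t)\ge0$. For $t\in[t_-,t_+]$, choose $s\in[W]$ with $r=|X-s|\le1/2$. The point $(s,s^2,0)$ gives
$$H\ge r/2-r^2-\theta/4\ge-\theta/4.\tag{6}$$
Thus $\hat\gamma\ge-\mu\eta^2\theta/4$.

Suppose instead that $f(s)=1$. At the point of the hyperbola with $X=s$, Lemma 2 bounds every term of $H$ by
$$-\Delta_s+\Delta_s/2-\theta+\theta C\Delta_s+\theta/4=-3\theta/4.$$
The other two terms of $g$ are at most $-\eta/8$ there. By Lemma 4(a), $\hat\gamma\le-3\mu\eta^2\theta/4$. So the threshold $\gamma=-\mu\eta^2\theta/2$ separates the two cases.

For the last claim, use $P_W$, omit $\phi$, and take $\theta=1/16$. On the hyperbola, $H\le1/64$ at each $X=s\in[W]$, while (6) gives $H\ge3/64$ at $X=s\pm1/4$. By Lemma 4, each interval $(s-1/4,s+1/4)$ contains a local minimizer with a value below the values at all these endpoints. □

## 6. Hardness of the Iterative Linearization-Minimization Method

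### 6.1 Construction

We represent state $s$ at time $k$ by the position $X=kL+s$, where $L$ is large. One iteration should move this position to $(k+1)L+F(s)$. The difficulty is that neighboring states have almost the same tangent, while one convex function must have unrelated minimizers along these tangents.

Long steps resolve this. After a horizontal distance $L$, neighboring tangents are about $2L$ apart vertically. A slight convexity in the vertical direction then gives each tangent a strip of its own, in which we can place its minimizer.

Let $T\ge2$ and $W\ge4$ be powers of two, and let a circuit compute $F:[W]\to[W]$. Take $Q$ and $C$ from Lemma 3, and $\delta$ from Lemma 4 with $I=5$. Put $K=8CW^2$. The notation $O^*(\cdot)$ hides factors bounded by a fixed polynomial in $C$.

Let the integer $L$ be a sufficiently large fixed polynomial in $C$ and $\lceil1/\delta\rceil$, and let $\eta=L^{-10}$. Note that $Q$, $C$ and $\delta$ do not depend on $L$. All these numbers have polynomial bit length.

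The height of a point above the tangent to $Y=X^2$ at $\xi$ is
$$E_\xi=Y-2\xi X+\xi^2.$$
With the polynomials $\xi=kL+s$ and $\lambda=1-Ks/L$, define
$$\pi^\pm=-2L\xi+Ks^2-\lambda E_\xi\pm\big(X-(k+1)L-\phi\big).$$
For fixed $X,Y$, these lie in the span of the monomials of Lemma 3. To create a stopping point, put $\xi_*=TL+1$ and $v_*=(5/4-2T)L^2$, and define
$$\pi_*^\pm=v_*-\tfrac12E_{\xi_*}\pm\tfrac12(X-\xi_*).$$
Finally, with $\beta=(1-1/\kappa)^2/12$, let
$$H=\max\Big\{\max_{\boldsymbol z\in Q}\langle\pi^+\rangle,\ \max_{\boldsymbol z\in Q}\langle\pi^-\rangle,\ \pi_*^+,\ \pi_*^-\Big\},$$
$$\tilde g=\beta+\eta^2H,\qquad g=\max\{\tilde g,-\beta\}.$$

Each affine function in the maximum defining $H$ has the form $\alpha_0+\alpha_1X-\lambda'Y$, with $\alpha_0=O^*(L^2)$, $\alpha_1=O^*(L)$ and $\lambda'\in[1/2,1]$. In particular, $\tilde g$ is strictly decreasing in $y$. By (5), each affine function in the maximum defining $\tilde g$ equals
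$$\beta+\lambda'(2-t-y)+O(1/L)\quad\text{on }D.\tag{7}$$
Also by (5), the coefficients through which these functions depend on $\boldsymbol z$ are $O^*(1/L)$, and the bounds $|a_i|\le4$ and $0\le b_i^\pm\le4$ hold. So Lemma 4 applies to $g$. We use the sample that it provides.

### 6.2 One Iteration

A *move* is a tuple $(\xi_0,X_0,v_0,\lambda_0)$ of one of two kinds. For $k_0\in[T]$ and $s_0\in[W]$, the *ordinary* move has
$$\xi_0=k_0L+s_0,\qquad X_0=(k_0+1)L+F(s_0),$$
$$v_0=-2L\xi_0+Ks_0^2,\qquad\lambda_0=1-Ks_0/L.$$
The *stationary* move is $(\xi_*,\xi_*,v_*,1/2)$.

**Lemma 6.** *For every move and all $X,Y$,*
$$H\ge v_0-\lambda_0E_{\xi_0}+|X-X_0|/2.$$
*Equality holds when $X=X_0$ and $|E_{\xi_0}|\le1$.*

*Proof.* The inequality follows from Lemma 3(a) for an ordinary move, and from the definition of $\pi_*^\pm$ for the stationary move. Now let $X=X_0$ and $E_{\xi_0}=e\in[-1,1]$. We show that no term of $H$ exceeds $v_0-\lambda_0e$.

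Consider an ordinary move. Put
$$j=k-k_0,\quad\sigma=s-s_0,\quad r=\xi-\xi_0=jL+\sigma,\quad\omega=F(s_0)-s_0.$$
Since $X_0-\xi_0=L+\omega$, we have
$$E_\xi=e+r^2-2r(L+\omega).\tag{8}$$
Using $K(s^2-s_0^2)-2Ks\sigma=-K\sigma^2$, we obtain
$$\begin{aligned}\pi^\pm-(v_0-\lambda_0e)&=-K\sigma^2-2KLsj-\lambda(r^2-2\omega r)+Ke\sigma/L\mp\big(jL+\phi-F(s_0)\big)\\&=(\psi_0-K\sigma^2)+(j\psi_1+j^2\psi_2-L^2j^2),\end{aligned}$$
where
$$\begin{aligned}\psi_0&=-\lambda\sigma(\sigma-2\omega)+Ke\sigma/L\mp(\phi-F(s_0)),\\ \psi_1&=-2KLs-2L\lambda(\sigma-\omega)\mp L,\\ \psi_2&=KLs.\end{aligned}$$
These three polynomials lie in the span of $U$.

Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients. From $\|\lambda\|\le2$, $\|\sigma\|\le W$ and $|\omega|\le W$, we get
$$\|\psi_0\|\le8W^2,\qquad\|\psi_1\|+\|\psi_2\|\le3KL+8WL+L\le4KL.$$
The polynomial $\psi_0$ vanishes at $s=s_0$, $\phi=F(s_0)$. So (2) gives, throughout $Q$,
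$$\langle\psi_0\rangle\le8W^2C\langle\sigma^2\rangle=K\langle\sigma^2\rangle,$$
$$\langle j\psi_1+j^2\psi_2\rangle\le4KLC\langle j^2\rangle\le L^2\langle j^2\rangle.$$
Thus $\langle\pi^\pm\rangle\le v_0-\lambda_0e$.

For the two remaining terms, put $J=T-k_0\ge1$. Formula (8) with $r=\xi_*-\xi_0$ gives $E_{\xi_*}=(J^2-2J)L^2+O^*(L)$. Hence
$$\pi_*^\pm-(v_0-\lambda_0e)=\Big(\frac54-J-\frac{J^2}2\Big)L^2+O^*(L)\le-\frac{L^2}4+O^*(L)<0.$$

For the stationary move, $\pi_*^\pm=v_*-e/2$ and $E_\xi=e+(\xi-\xi_*)^2$. The coordinates of $Q$ are bounded by $C$, so
$$\langle\pi^\pm\rangle-(v_*-e/2)=-\Big(\langle(k-T+1)^2\rangle+\frac14\Big)L^2+O^*(L).$$
This is negative, because (2) with $k_0=T-1$ implies $\langle(k-T+1)^2\rangle\ge0$. □

We now pass from the tangents of the parabola to those of the hyperbola. The next lemma also allows a small error in the current position, which is used in the Appendix.

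**Lemma 7.** *Let $c=1+\eta\xi'$, and regard $H$ as a function of $X$ along the line $y=\ell_c(t)$.*

*(a) If $|\xi'-\xi_0|\le L^{-2}$ for some move, then $|H(X_0)-v_0|\le1$, and $H(X)\ge H(X_0)+|X-X_0|/4$ for all $X$.*

*(b) If $|\xi'-(TL+2)|\le L^{-2}$, then $H$ has slope at most $-1/4$ everywhere.*

*Proof.* In case (b), put $\xi_0=TL+2$. In both cases $|\xi'|\le L^2$. By (4), along the line, $E_{\xi_0}$ equals $(\xi'-\xi_0)(2X-\xi'-\xi_0)$ plus an affine function with slope $O(\eta L^4)$ and constant term $O(\eta L^6)$. So the slope of $E_{\xi_0}$ has absolute value at most $1/4$.

In case (a), $|X_0-\xi_0|\le2L$, so $E_{\xi_0}=O(1/L)$ at $X_0$. The claim follows from Lemma 6 and $0\le\lambda_0\le1$.

In case (b), consider first the line $E_{\xi_0}=0$. Along it, $\pi_*^\pm$ has slope $-1\pm1/2$, and $\langle\pi^\pm\rangle$ has slope
$$-2\langle\lambda(\xi_0-\xi)\rangle\pm1=-2L\langle T-k\rangle+O^*(1)\le-2L+O^*(1).$$
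All these slopes are at most $-1/2$. Passing to the line $\ell_c$ changes each of them by at most $1/4$. □

### 6.3 The Whole Run

**Theorem 8.** *Let $\gamma_0=\mu\beta/2$, a positive constant that depends only on $\nu$. Suppose that $F^T(0)\in\{1,2\}$. On the sample of Sect. 6.1, the method terminates and satisfies*
$$t_k=1+\eta\big(kL+F^k(0)\big)\quad(0\le k\le T),\qquad V(t_k)\ge\gamma_0\quad(0\le k<T).$$
*Its output is as follows.*

*(a) If $F^T(0)=1$, the value is at least $\gamma_0$, and $\mathrm{AUC}_{S,\gamma_0}(\hat{\boldsymbol w})\ge1-\nu$.*

*(b) If $F^T(0)=2$, the value is $-2\gamma_0$, and $\hat{\boldsymbol w}$ misranks every pair.*

*Consequently, given a sample on which one of these two outputs is promised to occur, it is PSPACE-hard to decide which.*

*Proof.* Suppose that the current point is $c=1+\eta\xi_0$ for some move. The point of $\ell_c$ with $X=X_0$ has $t\ge1$ and is within $O(1/L)$ of $(1,1)$. So it lies in $D$, and (7) gives $g=\tilde g\ge\beta/2$ there. By Lemma 7(a), it is the unique minimizer of $g$ on the line. Since $G\ge\mu g$, with equality at this point, it is also the unique minimizer of $G$.

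Thus the next iterate is $1+\eta X_0$, and
$$V(c)\ge\gamma_0,\qquad|V(c)-\mu(\beta+\eta^2v_0)|\le\mu\eta^2.$$
At time $k<T$ we have $v_0=-2kL^2+O^*(L)$. So the values strictly decrease, and the method does not stop. Induction gives the formula for $t_k$.

If $F^T(0)=1$, the stationary move applies from time $T$ on. The method stays at $t_T$ and stops with the value $G(t_T,1/t_T)=V(t_T)\ge\gamma_0$. Lemma 4(b) gives (a).

Let $F^T(0)=2$. On the feasible part of $\ell_{t_T}$ we have $t+y-2=O(1/L)$, so $g=\tilde g=\beta+O(1/L)$ by (7). By Lemmas 7(b) and 4, the unique minimizer is the right endpoint, where $y=1/\kappa$. Thus
$$t_{T+1}=2-1/\kappa+O(1/L).$$
The method continues, because $\tilde g$ is strictly decreasing in $y$ and hence $V(t_T)\le G(t_T,1/t_T)<V(t_{T-1})$.

Call $t\in[1,\kappa]$ *low* if $\tilde g(t,1/t)<-\beta$. The point $t=t_{T+1}$ is low, since (7) gives
$$\tilde g(t,1/t)\le\beta-\frac{(t-1)^2}{2t}+O(1/L)\le-2\beta+O(1/L).$$

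Suppose that $c$ is low. Then $V(c)=-\mu\beta$, and every minimizer $t$ has $\tilde g(t,\ell_c(t))\le-\beta$. If $t\le1$, then $\ell_c(t)\le\ell_1(t)=2-t$, and (7) would make $\tilde g$ positive. So $t>1$. Moreover, either $t=c$ or $1/t>\ell_c(t)$, and in both cases $t$ is low.

Therefore $V(t_{T+1})=V(t_{T+2})=-\mu\beta$, and the method stops at a low point. There only the constant term $-\beta$ attains the maximum in $g$. Lemma 4(a) and (c) give (b).

Finally, take a deterministic polynomial-space machine that always halts, together with an input. Number its configurations with polynomially many bits, giving number $0$ to the initial one and reserving $1$ and $2$. Let $F$ map each configuration to its successor, map rejecting and accepting configurations to $1$ and $2$ respectively, and fix $1$ and $2$. No configuration repeats, so with $T=W$ the value $F^T(0)$ is the answer. The sample is constructed in polynomial time. □

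Outcome (b) is consistent with the AUC guarantee of [17]. That guarantee is stated at the margin returned by the LP, which is negative in this case.

**Corollary 9.** *For each $B$ there is a sample with $m,N=O(B)$, and with entries of bit length polynomial in $B$, on which the first $2^B$ values of $\mathrm{LP}_{\mathrm{soft}}$ all exceed the final output value by at least $3\gamma_0$.*

*Proof.* Apply Theorem 8 with $W=4$, $F\equiv2$ and $T=2^B$. The size bounds follow from Lemmas 3 and 4. □

## 7. Number of Iterations under a Tolerance

By Theorem 8, it is PSPACE-hard to approximate the output value of the method within the constant $\gamma_0$. In contrast, the global optimum is easy to approximate by a grid, a standard device for multiplicative programs (see [9]). We compare this grid with the method stopped early.

**Theorem 10.** *Let $0<\varepsilon\le1$.*

*(a) For every sample, $O(\varepsilon^{-1/2})$ calls to $\mathrm{LP}_{\mathrm{soft}}$ give a feasible solution of $\mathrm{OPT}_{\mathrm{soft}}$ with value at most $\hat\gamma+\varepsilon$.*

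*(b) If the method stops as soon as $V(t_{k-1})-V(t_k)<\varepsilon$, its worst-case number of iterations over all samples is $\Theta(\varepsilon^{-1/2})$.*

*Proof.* Put $\Lambda_c(t,y)=t/c+cy-2$. By monotonicity, $V(c)$ is the minimum of $G$ subject to $\Lambda_c\le0$. For $c\in[1/\kappa,\kappa]$ and $(t,y)\in D$,
$$\Lambda_c(t,y)\le\frac{(t-c)^2}{tc}\le\kappa^2(t-c)^2.\tag{9}$$
Suppose that $z,z'\in D$ satisfy $\Lambda_c(z)\le-a<0$ and $\Lambda_c(z')\le b$, where $b\ge0$. Convexity gives
$$V(c)\le\frac{bG(z)+aG(z')}{a+b}.\tag{10}$$
We can always take $z=(1/\kappa,1/\kappa)$ and $a=1-\nu$. Since $|G|\le1$, this gives
$$V(c)\le G(t,y)+O((t-c)^2)\quad\text{for all }(t,y)\in D.\tag{11}$$
Part (a) follows by letting $c$ range over a grid of spacing $\Theta(\sqrt\varepsilon)$.

For the upper bound in (b), put $z_k=(t_{k+1},\ell_{t_k}(t_{k+1}))$ and $V_k=V(t_k)=G(z_k)$. The sequence $V_k$ is bounded and non-increasing. We count the indices $k$ with $V_k-V_{k+1}\ge\varepsilon$.

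Assign to each such $k$ the smallest scale $h=2^r\sqrt\varepsilon$, with $r=0,1,\dots$, such that $|t_{k+1}-t_k|\le h$. At each scale, partition $[1/\kappa,\kappa]$ into $O(1/h)$ intervals of length at most $h$. Group the indices by their scale and by the interval that contains $t_{k+1}$.

Let $j$ be the last member of a group, and let $i<j$ be another member. Then $|t_{j+1}-t_i|\le2h$, so (11) gives $\varepsilon\le V_i-V_j=O(h^2)$. If $r=0$, the group therefore has $O(1)$ members. If $r\ge1$, then
$$\Lambda_{t_{i+1}}(z_i)=-\frac{(t_{i+1}-t_i)^2}{t_i^2}\le-\frac{h^2}{4\kappa^2},$$
while (9) gives $\Lambda_{t_{i+1}}(z_j)\le\kappa^2h^2$. By (10),
$$V_{i+1}-V_j\le\frac{4\kappa^4}{1+4\kappa^4}\,(V_i-V_j).$$
So the gap to $V_j$ shrinks geometrically from member to member, and the group has $O(1+r)$ members. The total is $\sum_{r\ge0}O((1+r)2^{-r}\varepsilon^{-1/2})=O(\varepsilon^{-1/2})$.

For the lower bound, let $J$ be large, $h=(\kappa-1)/J$ and $\tau_j=1+jh$. Apply Lemma 4, with $Q$ a single point, to
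$$g(t,y)=\max_{0\le j<J}\Big\{\frac2{\tau_{j-1}}-\frac t{\tau_{j-1}\tau_j}-y\Big\}.$$
Pieces $j$ and $j+1$ meet at $t=\tau_{j+1}$. Along $\ell_{\tau_k}$, piece $j$ has slope $1/\tau_k^2-1/(\tau_{j-1}\tau_j)$. This is negative for $j\le k$ and positive for $j>k$. For $k\le J/2$ the resulting minimizer lies in $D$, so by induction $t_{k+1}=\tau_{k+1}$. Also,
$$V_{k+1}\le\mu g(\tau_{k+1},1/\tau_{k+1})=V_k-\frac{\mu h^2}{\tau_k^2\tau_{k+1}}.$$
These decreases are at least $\varepsilon$ for a suitable $J=\Theta(\varepsilon^{-1/2})$. □

Some local minimizer can also be located quickly, with two LPs per bit of precision. Keep an interval such that $G(t,1/t)$, taken as $+\infty$ outside $[1/\kappa,\kappa]$, is finite at the center and no larger there than at either end. Such an interval contains a local minimizer. Evaluate the two quarter points, recenter at the best of the three inner points, and halve the length.

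## 8. Conclusion and Future Work

For each fixed $\nu\in(0,1)$ with a rational square root, we have shown that the product-form problem of [17] has no exact polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. Its iterative method, run exactly from $\sqrt\nu$, takes exponentially many iterations in the worst case. No polynomial-time algorithm can approximate the output value of that method within the constant $\gamma_0$ unless $\mathrm P=\mathrm{PSPACE}$. With a tolerance, the method needs in the worst case the same order of LPs as a grid search that has a global guarantee.

Our hard samples have growing dimension and entries with polynomially many bits. We leave open whether Theorem 8 holds with a constant gap for Boolean features, and how the method behaves on randomly perturbed samples.

## Appendix: Hardness of the 2-Norm Reformulation

The appendix of [17] gives a 2-norm problem and the corresponding iteration. Rescale its dual variables by $2/\nu$ and exchange the names of the two classes. Up to a monotone change of the objective, the problem and the iteration are then those of Sect. 2, with $\max_lx_l(\boldsymbol d)$ replaced by $\|\boldsymbol x(\boldsymbol d)\|_2$ in (1). Call the resulting function $G_2$. We claim no constant gap in value for this version.

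**Theorem 11.** *The 2-norm problem is NP-hard. For its exact iteration started at $\nu^+=\sqrt\nu$, it is PSPACE-hard to decide whether some iterate has $\nu^+>\sqrt\nu\,(3-\sqrt\nu)/2$.*

*Proof.* Given a sample from Lemma 4 and a rational $\zeta>0$, we construct a sample such that, on $D$,
$$G_2\ge2+\mu g-\zeta,\qquad\text{and}\qquad G_2\le2+\mu g\ \text{ if }t\ge1.\tag{A·1}$$
Let $M=\max(16N,\lceil3/\zeta\rceil)$. Add $4\cdot\mathbf1$ to every positive, and replace $N$ of the fillers by $-M\boldsymbol e_1,\dots,-M\boldsymbol e_N$. If these new instances have weights $d_1',\dots,d_N'$, the vector $\boldsymbol x(\boldsymbol d)$ becomes $\boldsymbol x'$, where
$$x_l'=x_l(\boldsymbol d)+2+Md_l'/2.$$
Then apply to all instances the linear map
$$\mathcal T\boldsymbol x=(x_1,\,M(x_2-x_1),\,\dots,\,M(x_N-x_1)).$$

For every feasible $\boldsymbol d$,
$$2+G\le\max_lx_l'\le(1+1/M)\|\mathcal T\boldsymbol x'\|_2.$$
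Since $1\le2+G\le3$, the lower bound in (A·1) follows.

For $t\ge1$, take $\boldsymbol d$ optimal for $G$. By (3), the original fillers carry weight at least $1/4$. Redistribute this weight so that $d_l'=2(G-x_l(\boldsymbol d))/M$, after increasing $M$ to at least $4n$. Each $d_l'$ lies in $[0,4/M]$, so it respects its bound, and their sum is at most $1/4$. By (3), the rest fits on the remaining fillers, of which there are at least $n-4R$. Now $\boldsymbol x'=(2+G)\mathbf1$, which proves the upper bound.

Taking $\zeta=\mu\eta^2\theta/8$ preserves the gap in the proof of Theorem 5. This proves NP-hardness.

For the iteration, use the function $g$ of Sect. 6.1 and $\zeta=\mu\eta^3$. On any line covered by Lemma 7, (A·1) puts every minimizer of $G_2$ within $4\eta\le L^{-2}$ of the minimizer of $g$ on the feasible segment, measured in the coordinate $X$. By induction, iterate $k$ is within $L^{-2}$ of $X=kL+F^k(0)$ for $k\le T$.

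If $F^T(0)=1$, all later iterates stay within $L^{-2}$ of $\xi_*$, so $t_k=1+O(1/L)$ for all $k$. If $F^T(0)=2$, then $t_{T+1}=2-1/\kappa+O(1/L)$. The threshold $t=(3-1/\kappa)/2$ separates the two cases.

Finally, scaling all instances into $[-1,1]^N$ multiplies $G_2$ by a known factor and does not change the iterates. □
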